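# A Short Proof of Universality for Distribution Regression on Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lemercier, Salvi, Damoulas, Bonilla and Lyons showed that every weakly continuous function of a probability measure on a compact set of paths is a uniform limit of linear functionals of the *signature of the pathwise expected signature*. They also showed that a Gaussian kernel built on the *expected signature* is universal. We derive both theorems from one fact: exponentials of linear forms in the expected signature span a dense algebra. Up to a constant factor, each exponential is the sum of the signature terms of a real-valued path. Up to a fixed weight, it also lies in the Hilbert space of the kernel. The proof needs neither continuity of the pathwise expected signature in the measure nor an approximation theorem for tensor-valued paths. Every property of signatures that we use is proved.

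## 1 INTRODUCTION

In distribution regression on sequential data, one label is attached to a whole population of streams, such as a temperature to the trajectories of the particles in a gas. Lemercier et al. (2021) proposed two models for this task and proved that both are universal. The first, SES, follows the expected signature of the population through time and regresses linearly on the signature of the resulting path. The second, KES, applies a Gaussian kernel to the expected signature.

Their main theorem, the universality of SES, is proved by embedding the space of measures homeomorphically into a space of Lipschitz paths with values in an infinite-dimensional tensor space. The approximation theorem for signatures is then applied in that space. Continuity of the embedding is obtained from the extension theorem of rough path theory and from optimal transport. The result for KES rests on a separate theorem about kernels on Hilbert spaces.

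In this paper we remove these steps. Firstly, we observe that exponentials of linear forms in the expected signature span a dense algebra (Thm. 3.1). Secondly, we expand each exponential explicitly in SES features (Sec. 3.1), using only the formula for the signature of a real-valued path,

$$\int_{a<u_1<\dots<u_j<T}dy_{u_1}\cdots dy_{u_j}=\frac{(y_T-y_a)^j}{j!}.$$

The same exponentials give the universality of KES (Sec. 3.2). The individual tools are known, and our contribution is this shorter route. Sec. 4 gives the attributions and compares the two proofs.

### 1.1 Problem definition

Let $\mathcal X$ be a compact set of paths and $\mathcal P(\mathcal X)$ the set of Borel probability measures on it. The *weak topology* is the coarsest one making $\mu\mapsto\int f\,d\mu$ continuous for all $f\in C(\mathcal X)$. Given a weakly continuous $F:\mathcal P(\mathcal X)\to\mathbb R$, we wish to approximate it uniformly within each of the two models.

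Beyond basic analysis, we use three textbook facts. The third is needed only for KES.

* **(F1)** If $K$ is a compact metric space, a subalgebra of $C(K)$ that contains the constants and separates points is uniformly dense (Stone–Weierstrass).
* **(F2)** If $\mathcal X$ is a compact metric space, then $\mathcal P(\mathcal X)$ is compact and metrizable. In particular, a measure is determined by its integrals of continuous functions (Parthasarathy, 1967, Ch. II).
* **(F3)** If $k(\mu,\nu)=\langle\Psi(\mu),\Psi(\nu)\rangle$ for a map $\Psi$ into a Hilbert space $G$, the reproducing kernel Hilbert space (RKHS) of $k$ consists of the functions $\langle\xi,\Psi(\cdot)\rangle$ with $\xi\in G$ (Steinwart and Christmann, 2008, Thm. 4.21).

## 2 THEORETICAL BACKGROUND

### 2.1 Paths and tree-like equivalence

Let $I=[a,T]$. Let $E$ be a real Banach space with *coordinates* $v\mapsto v^i$, by which we mean a finite or countable family of continuous linear functionals that separates points. This covers $\mathbb R^d$ and every space with a Schauder basis. We write $\mathcal C(I,E)$ for the space of Lipschitz paths, with norm

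$$\|x\|_{Lip}=\|x_a\|+\sup_{s\ne t}\frac{\|x_t-x_s\|}{|t-s|}.$$

**Definition 2.1** (Hambly and Lyons, 2010). A path $z:[a,b]\to E$ is *tree-like* if there is a continuous $h:[a,b]\to[0,\infty)$ with $h(a)=h(b)=0$ and

$$\|z_t-z_s\|\le h(s)+h(t)-2\min_{[s,t]}h\qquad(s\le t).\tag{1}$$

Two paths $x,y$ are *tree-like equivalent*, written $x\sim y$, if the concatenation of $x$ with the time reversal of $y$ is tree-like.

Throughout, $\mathcal X\subset\mathcal C(I,E)$ is compact and no two distinct elements of $\mathcal X$ are tree-like equivalent. This spells out the convention of Lemercier et al. (2021, Sec. 2.1 and Lemma A.1). Appendix A.3 shows that nothing is lost by reading it in this way.

### 2.2 The signature and its linear forms

Let $W$ be the countable set of finite words in the coordinate indices, including the empty word $\emptyset$. We give $\mathbb R^W$ the product topology, which is metrizable. A *linear form* is a finite sum $\ell(q)=\sum_w\ell_wq^w$, where $q\in\mathbb R^W$.

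**Definition 2.2.** The *signature* of $x$ up to time $t$ is the element $S_t(x)\in\mathbb R^W$ with $S_t(x)^\emptyset=1$ and

$$S_t(x)^{i_1\dots i_n}=\int_{a<u_1<\dots<u_n<t}\dot x^{i_1}_{u_1}\cdots\dot x^{i_n}_{u_n}\,du.\tag{2}$$

We write $S=S_T$.

By Fubini's theorem,

$$S_t(x)^{wi}=\int_a^tS_u(x)^w\,dx^i_u.\tag{3}$$

For each $w$, the function $(t,x)\mapsto S_t(x)^w$ is Lipschitz on $I\times\mathcal X$. Indeed, the integrand in (2) is bounded uniformly over $\mathcal X$, and replacing $x$ by $y$ one factor at a time changes it by at most a constant times $\|x-y\|_{Lip}$.

**Lemma 2.1.** *If $K\subset\mathbb R^W$ is a compact set of signatures, the linear forms are dense in $C(K)$.*

*Proof.* A product $S_t(x)^vS_t(x)^w$ is an integral over a product of two simplices. Up to a null set, this domain splits into simplices, one for each way of interleaving the two lists of variables. The product is therefore a sum of coordinates of $S_t(x)$, over a list of words depending only on $v$ and $w$. So the linear forms restrict to an algebra on $K$. It contains $q^\emptyset=1$ and separates points, and (F1) applies. ∎

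We also need one direction of the Hambly–Lyons uniqueness theorem. Appendix A.1 deduces it from Lemma 2.1, using the height function of Schell (2026).

**Theorem 2.1.** *If $x,y\in\mathcal C(I,E)$ and $S(x)=S(y)$, then $x\sim y$. Hence $S$ is injective on $\mathcal X$.*

## 3 METHODS

**Definition 3.1.** The *expected signature* of $\mu\in\mathcal P(\mathcal X)$ is given by $\mathbb ES(\mu)^w=\int S(x)^w\,\mu(dx)$. For a linear form $\ell$ we set

$$e_\ell(\mu)=\exp\ell\big(\mathbb ES(\mu)\big)=\exp\int\ell\circ S\,d\mu.$$

Both universality theorems will follow from the next statement.

**Theorem 3.1.** *The functions $e_\ell$ span a dense subspace of $C(\mathcal P(\mathcal X))$.*

*Proof.* Each $e_\ell$ is continuous by the definition of the weak topology. Since $e_0=1$ and $e_\ell e_{\ell'}=e_{\ell+\ell'}$, their span is an algebra containing the constants.

Suppose $e_\ell(\mu)=e_\ell(\nu)$ for all $\ell$. Then $\mu$ and $\nu$ give the same integral to every $\ell\circ S$. By Thm. 2.1 and compactness, $S$ is a homeomorphism of $\mathcal X$ onto its image, so the functions $\ell\circ S$ are dense in $C(\mathcal X)$ by Lemma 2.1. Hence $\mu=\nu$. The algebra thus separates points, and (F1) and (F2) finish the proof. ∎

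### 3.1 Universality of the features (SES)

**Definition 3.2.** The *pathwise expected signature* of $\mu$ is the path $\Phi(\mu)$ with coordinates

$$\Phi(\mu)^w_t=\int S_t(x)^w\,\mu(dx),\qquad w\in W.$$

Each coordinate is Lipschitz in $t$, being an average of uniformly Lipschitz functions. Formula (2) therefore defines $S(\Phi(\mu))^J$ for every list of words $J=(w_1,\dots,w_j)$. These numbers are the SES features.

The following is the main theorem of Lemercier et al. (2021, Thm. 3.2). Their statement writes $\{1,\dots,d\}$ for the range of the entries of $J$. As in their proof and their Alg. 2, the entries must range over the coordinates of $\Phi(\mu)$, since one-letter words alone would see only the mean path.

**Theorem 3.2.** *Let $F:\mathcal P(\mathcal X)\to\mathbb R$ be weakly continuous and let $\epsilon>0$. There are a finite set $V\subset W$, an integer $m\ge0$ and real numbers $\alpha_J$ such that, for all $\mu\in\mathcal P(\mathcal X)$,*

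$$\Big|F(\mu)-\sum_{j=0}^m\sum_{J\in V^j}\alpha_J\,S(\Phi(\mu))^J\Big|<\epsilon.$$

*Proof.* By Thm. 3.1 and linearity, it suffices to treat $F=e_\ell$. Let $V$ be the finite support of $\ell$, and put $\ell_J=\ell_{w_1}\cdots\ell_{w_j}$ for $J=(w_1,\dots,w_j)$. The real-valued Lipschitz path $y_t=\ell(\Phi(\mu)_t)$ runs from $y_a=\ell_\emptyset$ to $y_T=\ell(\mathbb ES(\mu))$. We have

$$\sum_{J\in V^j}\ell_J\,S(\Phi(\mu))^J=\int_{a<u_1<\dots<u_j<T}\dot y_{u_1}\cdots\dot y_{u_j}\,du=\frac{(y_T-y_a)^j}{j!}.\tag{4}$$

The first equality expands the product. The second holds because the integrand is symmetric, so the simplex carries $1/j!$ of the integral over $I^j$. Summing over $j$ gives

$$e_\ell(\mu)=e^{\ell_\emptyset}\sum_{j=0}^\infty\sum_{J\in V^j}\ell_J\,S(\Phi(\mu))^J.\tag{5}$$

The series in $j$ converges uniformly in $\mu$, because $|y_T-y_a|\le|\ell_\emptyset|+\max_{\mathcal X}|\ell\circ S|$. Truncating it proves the theorem. ∎

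**Remark.** Identity (4) sees only the endpoints of $\Phi(\mu)$. The theorem therefore remains true, with the same coefficients, if $\Phi(\mu)$ is replaced by any path with Lipschitz coordinates and the same endpoints, however that path depends on $\mu$. This includes the piecewise linear interpolation of $\Phi(\mu)$ on any grid containing $a$ and $T$. Since $V$ is finite, the proof covers both the time discretization and the two truncations made when SES is implemented.

### 3.2 Universality of the kernel (KES)

To define the kernel, let $E$ be a Hilbert space whose coordinates come from an orthonormal basis. The Hilbert space of tensors $\mathcal T(E)=\bigoplus_{n\ge0}E^{\otimes n}$ is then the space of square-summable elements of $\mathbb R^W$, and each linear form is the inner product with its coefficient vector. A direct estimate shows that $\mathbb ES:\mathcal P(\mathcal X)\to\mathcal T(E)$ is continuous (Appendix A.2). We now recover Thm. 3.3 of Lemercier et al. (2021).

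**Theorem 3.3.** *For every $\sigma>0$, the RKHS of*

$$k(\mu,\nu)=\exp\big(-\sigma^2\|\mathbb ES(\mu)-\mathbb ES(\nu)\|^2\big)$$

*is a dense subspace of $C(\mathcal P(\mathcal X))$.*

*Proof.* For $v\in\mathcal T(E)$, let $\operatorname{Exp}(v)=(v^{\otimes j}/\sqrt{j!})_{j\ge0}$ in the Hilbert space $\bigoplus_j\mathcal T(E)^{\otimes j}$. Then $\langle\operatorname{Exp}v,\operatorname{Exp}v'\rangle=e^{\langle v,v'\rangle}$. Put $c=\sqrt2\,\sigma$ and

$$g(\mu)=e^{-\sigma^2\|\mathbb ES(\mu)\|^2},\qquad\Psi(\mu)=g(\mu)\operatorname{Exp}\big(c\,\mathbb ES(\mu)\big).$$

Expanding the square gives $k(\mu,\nu)=\langle\Psi(\mu),\Psi(\nu)\rangle$. Since $k$ is continuous, so is $\Psi$. By (F3), the RKHS consists of continuous functions and contains

$$\langle\operatorname{Exp}(\ell/c),\Psi(\cdot)\rangle=g\,e_\ell$$

for every $\ell$. The weight $g$ is continuous and $0<g\le1$. Given a continuous $F$, use Thm. 3.1 to approximate $F/g$ uniformly by a combination of the $e_\ell$, and multiply by $g$. ∎

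## 4 RELATED WORK

**Distribution regression on paths.** Thms. 3.2 and 3.3 are due to Lemercier et al. (2021). The first is quoted by Lyons and McLeod (2022, Thm. 6.1) and by Lucchese et al. (2025), and we know of no earlier proof other than the original. Cass and Salvi (2024, Thm. 2.2.15) prove a version of the second. The table shows what becomes of each step of the original arguments.

| Step in Lemercier et al. (2021) | In this paper |
|---|---|
| Continuity of $x\mapsto S_\cdot(x)$ in Lipschitz norm, from the extension theorem | Not needed |
| Continuity of $\Phi$, from Wasserstein convergence and couplings | Not needed |
| Transfer of $F$ to the image of $\Phi$ through $\Phi^{-1}$ | Not needed |
| Approximation theorem for $\mathcal T(E)$-valued paths, which requires the outer signature to be continuous, to separate those paths and to span an algebra | Replaced by identity (4) |
| Injectivity of $S$ and of $\mathbb ES$, cited | Proved from Lemma 2.1 |
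| Universality of Gaussian kernels on Hilbert spaces, cited | Replaced by reusing Thm. 3.1 |

**Signatures and their expectations.** The product rule in Lemma 2.1 is the shuffle identity (Ree, 1958). The separation step in Thm. 3.1 is the argument of Fawcett (2002), as presented by Lyons (2014, Prop. 10.1). The formula for the signature of a real-valued path is classical. Lemercier et al. record it themselves, in their Appendix B.1, as a reason to augment univariate data.

**Uniqueness of the signature.** Thm. 2.1 is due to Hambly and Lyons (2010) in $\mathbb R^d$, and was extended to Banach spaces and rough paths by Boedihardjo et al. (2016). Schachermayer et al. (2026) give an elementary proof using winding numbers. Schell (2026, Prop. 2.2, Thm. 3.7 and Cor. 3.9) regards the signature as an integration functional and shows that its norm is a height function. Appendix A.1 uses that height function, and we claim no novelty for it. It is included so that the deepest input of the original proof is not left to a citation.

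**Exponentials and kernels.** The functions $\mu\mapsto\exp\int f\,d\mu$ are the classical test functions behind Laplace functionals of random measures. Deriving the universality of a Gaussian kernel from its power series and a positive weight goes back to Steinwart (2001). Christmann and Steinwart (2010) and Guella (2020) treat Hilbert spaces, and Seto (2022) gives a Fock space formulation. Sec. 3.2 adapts this known argument to the exponentials already used for SES.

## 5 CONCLUSION

Both universality theorems for distribution regression on paths follow from the density of one family of exponentials. For SES, the remaining work is the explicit expansion (5). That expansion uses only the symmetric part of the outer signature, which depends on the terminal expected signature alone. The intermediate values of $\Phi(\mu)$ may improve the approximation at a fixed truncation level, but they are not needed for universality.

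## A PROOFS

Appendix A.1 proves Thm. 2.1, and Appendix A.2 proves the continuity statement used for KES. Appendix A.3 examines the standing hypothesis and is not needed for either theorem.

### A.1 Paths with equal signatures are tree-like equivalent

*Proof of Thm. 2.1.* Let $b=2T-a$. The concatenation of $x$ with the reversal of $y$ is the path $z$ given by $z_t=x_t$ on $[a,T]$ and $z_t=x_T-y_T+y_{2T-t}$ on $[T,b]$. Let $L$ be its Lipschitz constant, and put $Z_t=S_t(z)$ and $K=Z([a,b])$. The set $K$ is compact.

Since $Z_T=S(x)=S(y)$, induction on word length in (3) gives, for $t\ge T$,

$$Z_t^{wi}=S(y)^{wi}-\int_{2T-t}^TS_p(y)^w\,dy^i_p=S_{2T-t}(y)^{wi}.$$

In particular $Z_b=Z_a$.

*The height function.* Whenever $Z_s=Z_t$, formula (3) gives $\int_s^tZ_p^w\,dz_p^i=0$ for all $w$ and $i$. By Lemma 2.1, and because the coordinates separate points of $E$, it follows that

$$Z_s=Z_t\quad\Longrightarrow\quad\int_s^t\varphi(Z_p)\,dz_p=0\ \text{ for all }\varphi\in C(K).\tag{6}$$

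The integral here is an $E$-valued Riemann–Stieltjes integral.

Let $\mathcal F$ be the set of finite sums $f=\sum_j\varphi_j\lambda_j$, with $\varphi_j\in C(K)$ and $\lambda_j\in E^*$, such that $\sup_K\|f\|_{E^*}\le1$. Define

$$G_f(t)=\int_a^tf(Z_p)\,dz_p,\qquad h(t)=\sup_{f\in\mathcal F}G_f(t).$$

Each $G_f$ is $L$-Lipschitz and vanishes at $a$. By (6), it depends on $t$ only through $Z_t$. The supremum $h$ inherits these three properties, so $h(a)=h(b)=0$. Also $h\ge0$, since $0\in\mathcal F$.

*The inequality (1).* Fix $s\le t$ and let $D=Z([s,t])$. Let $r$ be the first time at which $Z$ lies in the compact set $D$, and choose $u\in[s,t]$ with $Z_u=Z_r$. Take $f\in\mathcal F$ and $\lambda\in E^*$ with $\|\lambda\|\le1$. Using any compatible metric on $K$, put

$$\chi_n=\big(1-n\operatorname{dist}(\cdot,D)\big)_+,\qquad f_n=(1-\chi_n)f+\chi_n\lambda\in\mathcal F.$$

Since $f_n=\lambda$ on $D$, for $v\in\{s,t\}$ we have

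$$h(v)\ge G_{f_n}(v)=G_{f_n}(u)+\lambda(z_v-z_u)=G_{f_n}(r)+\lambda(z_v-z_u).$$

Since $Z_p\notin D$ for $p<r$, dominated convergence gives

$$|G_{f_n}(r)-G_f(r)|\le2L\int_a^r\chi_n(Z_p)\,dp\longrightarrow0.$$

Let $n\to\infty$ and take suprema over $f$ and $\lambda$. As $h(r)=h(u)$, we obtain

$$h(v)\ge h(u)+\|z_v-z_u\|.$$

Adding the cases $v=s$ and $v=t$ yields $\|z_t-z_s\|\le h(s)+h(t)-2h(u)$. This implies (1), because $u\in[s,t]$. ∎

### A.2 Continuity of the expected signature in the Hilbert norm

**Lemma A.1.** *In the setting of Sec. 3.2, $\mathbb ES$ maps $\mathcal P(\mathcal X)$ continuously into $\mathcal T(E)$.*

*Proof.* Bessel's inequality for difference quotients shows that, for almost every $u$, the numbers $\dot x^i_u$ are the coordinates of a vector $\dot x_u$ with $\|\dot x_u\|\le\|x\|_{Lip}$. Level $n$ of $S(x)$ is the integral of $\dot x_{u_1}\otimes\dots\otimes\dot x_{u_n}$ over a simplex of volume $\tau^n/n!$, where $\tau=T-a$.

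Let $R=\max_{\mathcal X}\|x\|_{Lip}$. Then $\|S(x)\|\le e^{R\tau}$ on $\mathcal X$. For $x,y\in\mathcal X$, replacing one factor at a time gives

$$\|S(x)-S(y)\|\le\sum_{n\ge1}\frac{nR^{n-1}\tau^n}{n!}\|x-y\|_{Lip}=\tau e^{R\tau}\|x-y\|_{Lip}.$$

So $S(\mathcal X)$ is compact in $\mathcal T(E)$, and $\mathbb ES(\mu)=\int S\,d\mu$ belongs to $\mathcal T(E)$.

Enumerate $W$, and let $\pi_N$ be the orthogonal projection onto the first $N$ coordinates. These projections converge to the identity uniformly on compact sets, so

$$\sup_\mu\|\mathbb ES(\mu)-\pi_N\mathbb ES(\mu)\|\le\sup_{x\in\mathcal X}\|S(x)-\pi_NS(x)\|\longrightarrow0.$$

Each $\pi_N\mathbb ES$ is continuous by the definition of the weak topology. Hence so is the uniform limit $\mathbb ES$. ∎

### A.3 The hypothesis on the set of paths

Sec. 3 uses the hypothesis on tree-like equivalence only through the injectivity of $S$ on $\mathcal X$. That injectivity is also necessary, so our proofs apply to every compact set on which the theorems are true.

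**Lemma A.2.** *If a compact set $\mathcal X\subset\mathcal C(I,E)$ contains paths $x\ne y$ with $S(x)=S(y)$, then the conclusions of Thms. 3.2 and 3.3 fail.*

*Proof.* We claim that for each $J$ there is a linear form $\ell$ such that $S_t(\Phi(\delta_x))^J=\ell(S_t(x))$ for all $x$ and $t$. This is clear for the empty list. Appending the word $\emptyset$ to $J$ gives $0$. Appending a word $wi$ gives

$$\int_a^t\ell(S_u(x))\,S_u(x)^w\,dx_u^i,$$

which is a linear form in $S_t(x)$ by (3) and the product rule in Lemma 2.1. The claim follows by induction.

All SES features therefore agree at $\delta_x$ and $\delta_y$. So do all functions in the RKHS, because $\Psi(\delta_x)=\Psi(\delta_y)$. The weakly continuous function $F(\mu)=\int\|z-x\|_{Lip}\,\mu(dz)$ takes different values at these two measures, so it cannot be approximated. ∎

**Remark.** One may instead allow any compact $\mathcal X$ and identify equivalent paths. Call $f\in C(\mathcal X)$ *invariant* if $f(x)=f(y)$ whenever $x\sim y$. Suppose $F$ is weakly continuous and depends on $\mu$ only through the integrals of invariant functions. Then both approximation results hold for $F$.

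To see this, note that by Thm. 2.1 and compactness, an invariant $f$ factors continuously through $S$. By Lemma 2.1, its integral is then determined by $\mathbb ES(\mu)$. By compactness again, $F$ factors continuously through $\mathbb ES$, and so does $F/g$ in the setting of Sec. 3.2. On the compact set $\mathbb ES(\mathcal P(\mathcal X))\subset\mathbb R^W$, the functions $\exp\circ\,\ell$ span a dense algebra by (F1). The proofs in Secs. 3.1 and 3.2 now apply unchanged.
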